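\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Primal Splitting with Low-Rank Blocks]{Solving Separable Convex Problems with Many Low-Rank Blocks in $\widetilde{\mathcal{O}}(1/\sqrt{\epsilon})$ Parallel Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the number of parallel iterations needed to minimize a sum of convex functions under a linear coupling constraint, when an iteration solves one augmented Lagrangian subproblem per block. Wang, Hong, Ma and Luo proved an $\cO(1/\epsilon)$ bound for their primal splitting ADMM. We show that if the constraint matrix of each block has rank at most $r$, then $\cO(r^{11/4}\epsilon^{-1/2}\log^4(1/\epsilon))$ iterations suffice for relative accuracy $\epsilon$. The bound holds for any number of blocks and constraints, without smoothness or strong convexity. The method is deterministic. It keeps the block subproblems of ADMM and replaces the averaging step by a more expensive entropy minimization. It also handles constraints of the form $\sum_iA_ix_i\in\cD$ with a known convex set $\cD$, and for this class we prove that the exponent $1/2$ is optimal, even among randomized methods.
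\end{abstract}

\maketitle

\section{Introduction}

We are concerned with the $m$-block problem
\begin{equation}\label{P}
\min\ \theta(x):=\sum_{i=1}^m f_i(x_i),\quad\text{s.t.}\quad \sum_{i=1}^mA_ix_i\in\cD,\quad x_i\in\cX_i,\ i=1,\dots,m,
\end{equation}
where $f_i:\R^{n_i}\to\R$ is convex, $A_i\in\R^{\ell\times n_i}$, and the sets $\cX_i$ and $\cD$ are closed and convex. The main case is the equality constraint $\cD=\{b\}$. A general $\cD$ gives an instance of the sharing problem \cite{Boyd}.

Often $m$ and $\ell$ are very large while each $A_i$ has small rank. For example, a subsystem of a network may have many internal variables but exchange only a few flows with its neighbors. Similarly, consider a sum of functions that each depend on at most $r$ coordinates of a long vector. Giving each function its own copy of those coordinates leads to \eqref{P} with $n_i\le r$.

For $\cD=\{b\}$, Wang, Hong, Ma and Luo \cite{WHML} rewrite \eqref{P} as a two-block problem and apply the alternating direction method of multipliers (ADMM).
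\begin{center}
\begin{tabular}{@{}p{0.95\textwidth}@{}}\toprule
\textbf{Algorithm 1: Primal Splitting ADMM \cite{WHML}}\\ \midrule
For $k=0,1,\dots$, do\\
\quad$\bullet$ Let $y^{k+1}$ be the projection of $(A_ix_i^k-\frac bm-\frac{\lambda_i^k}\beta)_i$ onto $\{y:\sum_iy_i=0\}$.\\
\quad$\bullet$ For all $i$, let $x_i^{k+1}$ minimize $f_i(x_i)+\frac\beta2\|A_ix_i-\frac bm-y_i^{k+1}-\frac{\lambda_i^k}\beta\|^2$ on $\cX_i$.\\
\quad$\bullet$ For all $i$, set $\lambda_i^{k+1}=\lambda_i^k-\beta(A_ix_i^{k+1}-\frac bm-y_i^{k+1})$.\\ \bottomrule
\end{tabular}
\end{center}
Their complexity theorem \cite[Theorem 2.2]{WHML} bounds the objective error of the average $\tilde x^K$ of $K$ iterates by $\cO(1/K)$. Suppose that $\lambda_i^0=0$ and $R_i\ge\|A_i(x_i^*-x_i^0)\|$. Applying its proof to the functions $f_i-\langle\lambda,A_i\cdot\rangle$ with $\|\lambda\|\le\Lambda$ gives
\begin{equation}\label{old}
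\theta(\tilde x^K)-\theta(x^*)+\Lambda\Big\|\sum_iA_i\tilde x_i^K-b\Big\|\le\frac1{2K}\Big(\frac{m\Lambda^2}\beta+\beta\sum_iR_i^2\Big).
\end{equation}
For every $\beta$, the right-hand side is at least $\Gamma/K$, where $\Gamma=\Lambda\sum_iR_i$.

The order $1/K$ also appears in the earlier analysis of He and Yuan \cite{HeYuan}. Later work has obtained it for the last iterate \cite{LiLin} and with two-sided bounds for the linearized method \cite{Malitsky}. Randomized block selection reduces the total work in suitable regimes \cite{ACW,DT,WS}. The order $1/K^2$ is known under strong convexity \cite{GOSB}. In general, however, $1/K$ is optimal for first-order and proximal oracles \cite{OX,WS}. The hard instances have blocks whose dimension grows with $K$.

Dimension-dependent methods avoid these lower bounds. A cutting-plane method for the dual problem takes $\widetilde\cO(\ell)$ iterations \cite{Vaidya}. Interior-point decomposition requires a barrier for each block, and its iteration bound grows at least like $\sqrt m$ \cite{TNSD}. The work closest to ours is that of Dong, Jiang, Lee, Padmanabhan and Ye \cite{Dong}. They minimize a sum of $m$ Lipschitz convex functions, each of $r$ coordinates, with $\widetilde\cO(mr)$ subgradient calls in total, made one after another. All three bounds grow with $m$ or $\ell$. For blocks of general fixed rank, we know of no earlier bound on parallel iterations that is independent of $m$ and $\ell$ and has a better exponent than $\Gamma/\epsilon$.

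In this work we prove such a bound. With the same block subproblems as Algorithm 1, error $\epsilon$ is reached in
\[
\cO\Big(r^{11/4}\sqrt{\Gamma/\epsilon}\,\log^4(2\Gamma/\epsilon)\Big)
\]
iterations, where $r=\max_i\operatorname{rank}A_i$. For fixed $r$, the rate $\Gamma/K$ in \eqref{old} thus becomes $\widetilde\cO(\Gamma/K^2)$. We also prove that the exponent is optimal for problem \eqref{P}. We count iterations only: the coordination step between iterations never accesses $f_i$ or $\cX_i$, but it costs much more arithmetic than an average.

\textbf{Notation}: All norms are Euclidean, and sums of sets are Minkowski sums. We write $\epi\phi=\{(y,s):s\ge\phi(y)\}$. Constants in $\cO(\cdot)$ are absolute, and $\widetilde\cO(\cdot)$ hides logarithmic factors.

Section \ref{secAlg} presents the algorithm and its complexity, and Section \ref{secLower} the lower bound. Section \ref{secConc} concludes. The longer proofs are collected in the Appendix.

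\section{The Proposed Algorithm}\label{secAlg}

\subsection{Primal Splitting and Block Tests}

Fix factorizations $A_i=C_iB_i$ with $B_i\in\R^{r\times n_i}$, padding with zeros if necessary. Problem \eqref{P} then reads
\[
\min\ \theta(x),\quad\text{s.t.}\quad B_ix_i=u_i,\ x_i\in\cX_i,\quad u\in\cU:=\Big\{u:\sum_iC_iu_i\in\cD\Big\}.
\]
A method knows $B_i$, $C_i$ and $\cD$. In one \emph{iteration} it chooses $c_i\in\R^r$ and $\beta_i>0$ for all $i$ simultaneously, and receives for each $i$ a point
\begin{equation}\label{sub}
x_i\in\arg\min_{x\in\cX_i}\ f_i(x)+\frac{\beta_i}2\|B_ix-c_i\|^2,
\end{equation}
together with $f_i(x_i)$. If the columns of $C_i$ are an orthonormal basis of the range of $A_i$, then \eqref{sub} is the subproblem of Algorithm 1. If $B_i=I$, it is the proximity operator used by the inexact version in \cite{WHML}, and $r=\max_in_i$.

We assume throughout that the minima in \eqref{sub} are attained. We also assume that there are a feasible $x^*$ and a multiplier $\lambda^*$ such that $x_i^*$ minimizes $f_i-\langle\lambda^*,A_i\cdot\rangle$ on $\cX_i$, and $\sum_iA_ix_i^*$ minimizes $\langle\lambda^*,\cdot\rangle$ on $\cD$. The method is given points $x_i^0$ and positive numbers
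\[
R_i\ge\|B_i(x_i^*-x_i^0)\|,\qquad \Lambda_i\ge2\|C_i^T\lambda^*\|.
\]
Put $\Gamma=\sum_iR_i\Lambda_i$. For $x\in\prod_i\cX_i$ and $u\in\cU$, define the error
\[
\cE(x,u)=\theta(x)-\theta(x^*)+\sum_i\Lambda_i\|B_ix_i-u_i\|.
\]
The optimality conditions give $\theta(x)-\theta(x^*)\ge-\frac12\sum_i\Lambda_i\|B_ix_i-u_i\|$. Hence
\[
|\theta(x)-\theta(x^*)|\le\cE(x,u),\qquad \sum_i\Lambda_i\|B_ix_i-u_i\|\le2\cE(x,u).
\]
If $\cD=\{b\}$, $\|C_i\|\le1$ and $\Lambda_i=\Lambda\ge2\|\lambda^*\|$, then $\cE$ dominates the error measure in \eqref{old}.

We begin by rescaling the blocks. In the first iteration take $c_i=B_ix_i^0$ and $\beta_i=\Lambda_i/R_i$, and let $v_i$ be the optimal value of \eqref{sub}. Define
\[
\hat y_i(x)=\frac{B_i(x-x_i^0)}{R_i},\qquad \hat f_i(x)=\frac{f_i(x)-v_i}{R_i\Lambda_i},\qquad \omega_i=\frac{R_i\Lambda_i}\Gamma .
\]
Let $\cY=\{y:(B_ix_i^0+R_iy_i)_i\in\cU\}$, $y_i^*=\hat y_i(x_i^*)$ and $\hat\theta^*=\sum_i\omega_i\hat f_i(x_i^*)$. The \emph{weight} of a set of blocks is the sum of their $\omega_i$.

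Let $S_i$ be the convex hull of the pairs $(\hat y_i(x),\hat f_i(x))$ over all points $x$ returned so far by block $i$. Define the known quantities
\begin{equation}\label{master}
\phi_i(y)=\min_{(y',s')\in S_i}\big\{s'+\|y-y'\|\big\},\qquad V=\min_{y\in\cY}\sum_i\omega_i\phi_i(y_i).
\end{equation}
The functions $\phi_i$ are convex and can only decrease as the method proceeds. A minimizer in \eqref{master} specifies a point $u\in\cU$ and, for each $i$, a convex combination $x_i$ of returned points. By convexity of $f_i$,
\begin{equation}\label{recover}
\cE(x,u)\le\Gamma(V-\hat\theta^*).
\end{equation}

Now fix $0<\epsilon\le\Gamma$ and set $\delta=\epsilon/(13\Gamma)$ and $d=r+1$. Points of $\R^d$ are written $z=(y,s)$, and $\mathbf e=(0,1)$. Let $Z$ be the ball of radius $2$ about the origin of $\R^d$. Consider the convex function
\[
\psi_i(y)=\delta+\min_{x\in\cX_i}\Big\{\hat f_i(x)+\frac1{4\delta}\|\hat y_i(x)-y\|^2\Big\}.
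\]
One subproblem \eqref{sub} with $\beta_i=\Lambda_i/(2\delta R_i)$ gives a minimizer $x$, the value $\psi_i(y)$, and the subgradient $g=(y-\hat y_i(x))/(2\delta)$.

Each block keeps a compact convex set $O_i$, initially $Z$. To \emph{test} a point $(y,s)$ means to solve the subproblem above. The point \emph{passes} if $s\ge\psi_i(y)$. Otherwise it \emph{fails}, and we remove from $O_i$ the open half-space
\[
\{(y',s'):s'<\psi_i(y)+\langle g,y'-y\rangle\},
\]
which contains $(y,s)$.

\begin{lemma}\label{basic}
For every block $i$ the following hold.
\begin{itemize}
\item[1.] $\phi_i(y)\le\frac12+\|y\|$. In particular, $z+4\mathbf e\in\epi\phi_i$ for all $z\in Z$.
\item[2.] A point that has passed a test belongs to $\epi\phi_i$.
\item[3.] $|\hat f_i(x_i^*)|\le\frac58$, and $O_i$ always contains the ball of radius $\delta$ about
\[z_i^*:=(y_i^*,\hat f_i(x_i^*)+3\delta).\]
\end{itemize}
\end{lemma}
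\noindent\textbf{Proof}. The point $x$ returned in the first iteration satisfies $\hat f_i(x)=-\frac12\|\hat y_i(x)\|^2$. Thus $\hat f_i(x)+\|\hat y_i(x)\|\le\frac12$, which gives part 1. Part 2 follows from $\delta+\rho^2/(4\delta)\ge\rho$.

By the definition of $v_i$, we have $\hat f_i(x_i^*)\ge-\frac12\|y_i^*\|^2\ge-\frac12$. The optimality condition for $x_i^*$ gives, for the same $x$ as above,
\[
\hat f_i(x_i^*)\le\hat f_i(x)+\tfrac12\|\hat y_i(x)-y_i^*\|\le-\tfrac12\|\hat y_i(x)\|^2+\tfrac12\|\hat y_i(x)\|+\tfrac12\le\tfrac58 .
\]
Since $\delta\le1/13$, the ball lies in $Z$. For $\|y-y_i^*\|\le\delta$ we have $\psi_i(y)\le\hat f_i(x_i^*)+\frac54\delta$. The ball therefore lies in $\epi\psi_i$, which meets no removed half-space. \hfill$\square$

\subsection{Entropic Primal Splitting}

Let $\mu$ be the uniform probability measure on $Z$. For nonnegative functions $p,p'$ on $Z$, put
\[
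\KL(p',p)=\int\Big(p'\ln\frac{p'}p-p'+p\Big)\,d\mu ,
\]
where the integrand is nonnegative and equals $p$ wherever $p'=0$. We use the parameters
\begin{equation}\label{par}
\begin{gathered}
H=d\ln\frac2\delta,\qquad Q=9H\ln\frac4\delta,\qquad \nu=\big(\delta Q\sqrt d\big)^{1/2},\\
M=\frac{1440\sqrt d\,H}\nu,\qquad N=\lceil2QM\rceil,\qquad L=\Big\lceil\log_2\frac3\delta\Big\rceil .
\end{gathered}
\end{equation}
Note that $H\ge1$, $\nu\ge2\delta$ and $\ln(1/\nu)\le H$. Also $Q\le9H^2$, so $M\ge480$.

Given a level $\gamma$, numbers $T_i\ge1$ and compact convex sets $P_i,E_i\subset\R^d$, the coordination step solves
\begin{equation}\label{coord}
\begin{aligned}
\min_{p,h}\quad&F(p,h):=\sum_i\omega_i\Big\{T_i\KL(p_i,1)+\frac1\nu\KL(h_i,\nu)\Big\},\\
\text{s.t.}\quad&p_i,h_i\ge0\text{ vanish outside }O_i,\quad \textstyle\int p_i\,d\mu=1,\quad w_i:=\int h_i\,d\mu\le1,\\
&z_i=(y_i,s_i):=\textstyle\int z\,p_i\,d\mu,\quad (y_i)_i\in\cY,\quad\sum_i\omega_is_i\le\gamma,\\
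&z_i-\textstyle\int z\,h_i\,d\mu\in(1-w_i)(P_i+ME_i).
\end{aligned}
\end{equation}
Its solutions are exponentials of affine functions on $O_i$, or zero (Lemma \ref{pyth}). It is therefore a finite-dimensional convex program in the masses and first moments.

The two densities have different roles. The density $p_i$ supplies the test points. Raising $T_i$ after a failure ensures that almost all blocks fail at most $Q$ times in $N$ steps. Passed tests certify a margin $E_i$ inside $\epi\phi_i$. In the next phase, this margin absorbs at no cost the failures that occur in $P_i+ME_i$. The solution lies outside this set only for blocks of total weight $\nu\approx1/N$, and $h_i$ accounts for them. They contribute an error of about $\nu/N\approx1/N^2$, up to factors depending on $d$ and $\ln(1/\delta)$.

\begin{center}
\begin{tabular}{@{}p{0.95\textwidth}@{}}\toprule
\textbf{Algorithm 2: Entropic Primal Splitting for \eqref{P}}\\ \midrule
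Perform the first iteration. Set $O_i=Z$, $\gamma_-=-1$, $\gamma_+=2$.\\
Repeat $L$ times:\\
\quad$\bullet$ Set $\gamma=(\gamma_-+\gamma_+)/2$ and call \textsc{Run}$(\gamma)$.\\
\quad$\bullet$ If $V\le\gamma+9\delta$, set $\gamma_+=\gamma$. Otherwise set $\gamma_-=\gamma$.\\
Return the pair $(x,u)$ obtained from \eqref{master}.\\ \midrule
\textsc{Run}$(\gamma)$: Set $P_i=\{\mathbf e/2\}$ and $E_i=\{z:\|z\|\le3/M\}$. Perform $L$ phases.\\
In each phase, set all $T_i=1$ and for $t=1,\dots,N$, do\\
\quad$\bullet$ Solve \eqref{coord} to get $p_i^t,h_i^t,w_i^t,z_i^t$. If it is infeasible, end the run.\\
\quad$\bullet$ Let $\Sigma_i^t$ be the covariance of $p_i^t$. Let $E_i^t$ be the convex hull of the\\
\qquad columns of $\pm\frac1{10}(\Sigma_i^t)^{1/2}$, and test the $2d$ vertices of $z_i^t+E_i^t$.\\
\quad$\bullet$ If all of them pass, call step $t$ \emph{good} for $i$. Otherwise call it \emph{bad} for $i$\\
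\qquad and multiply $T_i$ by $1+\frac1{8H}$.\\
\quad$\bullet$ If $w_i^t>0$, also test $\tilde z_i^t=\frac1{w_i^t}\int z\,h_i^t\,d\mu$.\\
At the end of the phase, with $G_i$ the set of its good steps for $i$, set\\
\qquad$P_i=\conv\big(\{\mathbf e/2\}\cup\{z_i^t:t\in G_i\}\big),\qquad E_i=\frac1N\sum_{t\in G_i}E_i^t$.\\ \bottomrule
\end{tabular}
\end{center}
An empty sum of sets is $\{0\}$. All blocks are tested in parallel, so each step uses at most $2d+1$ iterations.

\begin{theorem}\label{main}
For every $0<\epsilon\le\Gamma$, Algorithm 2 returns $x\in\prod_i\cX_i$ and $u\in\cU$ with $\cE(x,u)\le\epsilon$. The number of iterations is at most
\[
1+(2d+1)NL^2=\cO\Big(r^{11/4}\sqrt{\frac\Gamma\epsilon}\,\log^4\frac{2\Gamma}\epsilon\Big).
\]
\end{theorem}
\noindent\textbf{Proof}. The proof is given in the \textbf{Appendix}.

\subsection{Discussions}

Theorem \ref{main} improves on \eqref{old} once $\Gamma/\epsilon$ exceeds $r^{11/2}$ by a polylogarithmic factor. At lower accuracy one would use Algorithm 1. When $m$ or $\ell$ is small, the bounds of \cite{Dong,TNSD,Vaidya} are better. Algorithm 2 needs $R_i$ and $\Lambda_i$ as input, whereas Algorithm 1 needs them only to tune $\beta$. We assume that \eqref{coord} is solved exactly, and we make no claim about running time.

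Several ingredients come from earlier work. Counting parallel calls to the blocks while treating the coupling as known is the model of \cite{PZB}, and \eqref{master} is a Dantzig--Wolfe master problem \cite{DW}. Keeping inner and outer approximations of each block, and querying at the mean of an exponential density on the outer one, is the approach of \cite{Dong}; see also the entropic barrier \cite{BE}. The test at $2d$ points is the shallow-cut device of \cite{GLS}. Raising the weights of offending constraints appears in \cite{Clarkson} and in width reduction \cite{CKMST}, and entropies weighted by scale appear in \cite{BDHN}. What we add is a bound on the failures of individual blocks, the second density $h_i$, and the use of one phase's margin to absorb the next phase's failures.

\section{A Lower Bound}\label{secLower}

We now allow any randomized method that performs $K$ iterations and then outputs $x\in\prod_i\cX_i$ and $u\in\cU$. Its computations between iterations are unrestricted.

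\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. Let $r\ge67$ be odd, $K\ge1$, and $\kappa=1+32/(r-35)$. For every such method:
\begin{itemize}
\item[1.] There is an instance in which $\cD$ is a polytope and $\cE(x,u)\ge c\,\Gamma K^{-2\kappa}$ with probability at least $1/2$.
\item[2.] There is an instance in which $\cD=\{b\}$ and $\cE(x,u)\ge c\,\Gamma K^{-9\kappa}$ with probability at least $1/2$.
\end{itemize}
\end{theorem}
\noindent\textbf{Proof}. The proof is given in the \textbf{Appendix}.

By part 1, no iteration bound $C(r)(\Gamma/\epsilon)^\alpha$ with a fixed $\alpha<1/2$ can hold for all $r$. For $r$ of order $\log K$, the error is at least a constant multiple of $\Gamma/K^2$, which matches Theorem \ref{main} up to logarithmic factors. By part 2, polynomial dependence on $\Gamma/\epsilon$ is unavoidable for equality constraints too.

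\section{Conclusion}\label{secConc}

For blocks of bounded rank, the parallel iteration complexity of primal splitting drops from $\cO(1/\epsilon)$ to $\widetilde\cO(1/\sqrt\epsilon)$, uniformly in the numbers of blocks and constraints. The exponent is optimal for problem \eqref{P} as the rank bound grows. We have not determined the best power of $r$, or the best exponent when $\cD$ is a single point. It also remains open whether an inexpensive coordination step can achieve the same rate.

\section{Appendix}

The proof of Theorem \ref{main} uses three lemmas. The first is a version of Csisz\'ar's Pythagorean inequality \cite{Csiszar}.

\begin{lemma}\label{pyth}
If \eqref{coord} is feasible, it has a solution $(p,h)$. Each $p_i$, and each nonzero $h_i$, is the exponential of an affine function on $O_i$. Every feasible $(p',h')$ satisfies
\begin{equation}\label{pythineq}
F(p',h')\ge F(p,h)+\sum_i\omega_i\Big\{T_i\KL(p_i',p_i)+\frac1\nu\KL(h_i',h_i)\Big\}.
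\end{equation}
\end{lemma}
\noindent\textbf{Proof}. The mean $\bar z$ of any nonzero density $g$ on $O_i$ is interior to $O_i$. Hence the function $a\mapsto\int_{O_i}e^{\langle a,z-\bar z\rangle}d\mu$ is coercive. Its minimizer gives an exponential density $\bar g$ with the same mass and mean as $g$. For any constant $b>0$ we have $\KL(g,b)=\KL(g,\bar g)+\KL(\bar g,b)$. So the optimal value of \eqref{coord} is finite, and any solution has the stated form.

The feasible set is convex and weakly closed in $L^1$. The sublevel sets of $F$ are convex, closed and uniformly integrable, hence weakly compact. Thus a solution exists.

To prove \eqref{pythineq}, assume $F(p',h')<\infty$. The right derivative of $F$ at $(p,h)$ towards $(p',h')$ is nonnegative. If $h_i=0$, then $h_i'=0$, since otherwise this derivative would be $-\infty$. To every other term of $F$ apply the identity
\[
\KL(g',b)-\KL(g,b)=\KL(g',g)+\int_{O_i}(g'-g)\ln(g/b)\,d\mu .
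\]
The weighted sum of the last integrals is the right derivative. \hfill$\square$

\begin{lemma}\label{lc}
Let $p$ be a log-concave probability density with respect to $\mu$, with mean $z$ and covariance $\Sigma$.
\begin{itemize}
\item[1.] A half-space containing a point $z'$ with $\|\Sigma^{-1/2}(z'-z)\|\le\frac1{10}$ has probability at least $\frac14$ under $p$.
\item[2.] If a probability density $p'$ has mean $z'$, then $\|\Sigma^{-1/2}(z'-z)\|\le2\KL(p',p)+3$.
\end{itemize}
\end{lemma}
\noindent\textbf{Proof}. We use the following facts \cite[Section 5]{LV}. Marginals of log-concave distributions are log-concave. A log-concave real random variable $\xi$ with mean $0$ and variance $1$ has density at most $1$, and it satisfies $\Pr(\xi\ge0)\ge1/e$ and $\Pr(|\xi|>t)\le e^{1-t}$.

Part 1 follows from $1/e-1/10>1/4$. For part 2, the tail bound gives $\mathbb E_pe^{\xi/2}\le2e^{1/2}<e^{3/2}$ for every standardized linear marginal $\xi$. By Jensen's inequality,
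\[
\mathbb E_{p'}[\xi/2]\le\KL(p',p)+\ln\mathbb E_pe^{\xi/2}.
\]
Maximizing over $\xi$ proves the claim. \hfill$\square$

\medskip
Call a block \emph{far} if $z_i^*\notin P_i+ME_i$. Call it \emph{exceptional} in a phase if more than $Q$ steps of the phase are bad for it. Let $\bar w_i^t=w_i^t$ if $\tilde z_i^t$ is tested and fails, and $\bar w_i^t=0$ otherwise.

\begin{lemma}\label{phase}
Let $\gamma\ge\hat\theta^*+3\delta$, and suppose that the far blocks have weight at most $\nu$ at the start of a phase. Then \eqref{coord} stays feasible during the phase, and:
\begin{itemize}
\item[1.] The exceptional blocks have weight at most $\delta$.
\item[2.] $\sum_{t=1}^N\sum_i\omega_i\bar w_i^t\le\delta N$.
\item[3.] After $P_i$ and $E_i$ are updated, the far blocks have weight at most $\nu$.
\end{itemize}
\end{lemma}
\noindent\textbf{Proof}. Let $p_i^*$ be the uniform probability density on the ball of radius $\delta$ about $z_i^*$, so that $\KL(p_i^*,1)=H$. Let $h_i^*=p_i^*$ if $i$ is far, and $h_i^*=0$ otherwise. By Lemma \ref{basic}, $(p^*,h^*)$ is feasible for \eqref{coord} throughout the phase.

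Let $T_i^t$ and $F_t$ denote the values of $T_i$ and $F$ at the start of step $t$, and let $\min F_t$ be the optimal value of \eqref{coord} at that time. The index $t=N+1$ refers to the state after step $N$, before $P_i$ and $E_i$ change. Define
\[
\Phi_t=\min F_t-H\sum_i\omega_iT_i^t .
\]
We have $\KL(0,\nu)=\nu$ and $\KL(p_i^*,\nu)=H+\ln(1/\nu)-1+\nu\le2H-1+\nu$. Since the far blocks have weight at most $\nu$,
\begin{equation}\label{comp}
F_t(p^*,h^*)\le H\sum_i\omega_iT_i^t+2H .
\end{equation}
Hence $\Phi_t\le2H$ for all $t$, while $\Phi_1\ge-H$.

Let $(p',h')$ solve \eqref{coord} at time $t+1$. It is also feasible at time $t$. If step $t$ is bad for $i$, then $p_i'$ vanishes on a removed half-space that contains a vertex of $z_i^t+E_i^t$. Lemma \ref{lc} then gives $\KL(p_i',p_i^t)\ge\frac14$. In the same way, $\KL(h_i',h_i^t)\ge\frac14\bar w_i^t$.

Put $\Delta_t=\sum_{i:\,t\notin G_i}\omega_iT_i^t$. In step $t$ the quantity $H\sum_i\omega_iT_i$ increases by $\Delta_t/8$. As $F_{t+1}\ge F_t$, inequality \eqref{pythineq} yields
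\[
\Phi_{t+1}-\Phi_t\ge\frac18\Delta_t+\frac1{4\nu}\sum_i\omega_i\bar w_i^t\ge0 .
\]
Summing over $t$, we obtain
\begin{equation}\label{budget}
\sum_t\Delta_t\le24H,\qquad\sum_t\sum_i\omega_i\bar w_i^t\le12\nu H .
\end{equation}

The first bound gives $\sum_i\omega_iT_i^{N+1}=1+\sum_t\Delta_t/(8H)\le4$. An exceptional block has
\[
T_i^{N+1}\ge\Big(1+\frac1{8H}\Big)^Q\ge e^{Q/(9H)}=\frac4\delta .
\]
This proves part 1. Part 2 follows from the second bound in \eqref{budget}, because $12\nu H/(2QM)=\delta/240$ by \eqref{par}.

For part 3, combine \eqref{pythineq}, \eqref{comp} and $T_i^t\ge1$ to get
\[
\sum_i\omega_i\KL(p_i^*,p_i^t)\le2H-\Phi_t\le3H .
\]
Set $a_i^t=10\sqrt d\,(2\KL(p_i^*,p_i^t)+3)$. Then $\sum_i\omega_ia_i^t\le90\sqrt d\,H$. The set $E_i^t$ contains every $z$ with $\|(\Sigma_i^t)^{-1/2}z\|\le1/(10\sqrt d)$, so Lemma \ref{lc} gives $z_i^*-z_i^t\in a_i^tE_i^t$.

By Markov's inequality, the blocks with $\frac1N\sum_ta_i^t>M/8$ have weight at most $720\sqrt d\,H/M=\nu/2$. Take any other block $i$ that is not exceptional. At most $N/4$ steps have $a_i^t>M/2$, and at most $Q\le N/4$ steps are bad. So there is a set $G\subseteq G_i$ with $|G|\ge N/2$ on which $a_i^t\le M/2$. It follows that
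\[
z_i^*=\frac1{|G|}\sum_{t\in G}z_i^t+\frac1{|G|}\sum_{t\in G}(z_i^*-z_i^t)\in\conv\{z_i^t:t\in G_i\}+\frac MN\sum_{t\in G_i}E_i^t .
\]
Thus $i$ is not far after the update. The far blocks have weight at most $\nu/2+\delta\le\nu$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{main}}. We first show that a run with $\gamma\ge\hat\theta^*+3\delta$ ends with $V\le\gamma+9\delta$. Initially $P_i+ME_i\supseteq Z$, so no block is far. By induction, Lemma \ref{phase} applies to every phase.

Take $\phi_i$ as it is at the end of the run. By Lemma \ref{basic}, $\epi\phi_i$ contains every set $P_i$ used in the run, and also $z_i^t+E_i^t$ for every good step. Let $E_i^{(k)}$ be the set $E_i$ after $k$ phases. We construct points $\zeta_i^k=(y_i^{(k)},s_i^{(k)})$ such that
\begin{equation}\label{inv}
(y_i^{(k)})_i\in\cY,\qquad\zeta_i^k+\tfrac12E_i^{(k)}\subseteq\epi\phi_i,\qquad\sum_i\omega_is_i^{(k)}\le\gamma+8\delta+\frac3{2^k}.
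\end{equation}
For $k=0$ take $\zeta_i^0=(y_i^*,2)$. This satisfies \eqref{inv} because $\phi_i(y)\le\frac12+\|y\|$, $M\ge6$ and $\gamma\ge-1$.

Consider phase $k\ge1$. If step $t$ is good for $i$, set $\rho_i^t=0$. If it is bad, set $\rho_i^t=1$ when $i$ is exceptional and $\rho_i^t=\bar w_i^t$ otherwise. Define
\[
\zeta_i^k=\frac12\zeta_i^{k-1}+\frac1{2N}\sum_{t=1}^N\big(z_i^t+4\rho_i^t\mathbf e\big).
\]
The first condition in \eqref{inv} holds by convexity of $\cY$. Lemma \ref{phase} gives $\sum_t\sum_i\omega_i\rho_i^t\le2\delta N$, which implies the third.

To check the second condition, we claim that for every bad step we can write
\[
z_i^t+4\rho_i^t\mathbf e=b^t+Me^t,\qquad b^t\in\epi\phi_i,\quad e^t\in E_i^{(k-1)},
\]
with at most $Q$ of the vectors $e^t$ nonzero. For an exceptional block, take $e^t=0$ and use Lemma \ref{basic}. For any other block, the last constraint in \eqref{coord} gives
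\[
z_i^t=w_i^t\tilde z_i^t+(1-w_i^t)(z'+Me'),\qquad z'\in P_i,\quad e'\in E_i^{(k-1)},
\]
where the first term is absent if $w_i^t=0$. If $\tilde z_i^t$ passed its test, it lies in $\epi\phi_i$. If it failed, then $\tilde z_i^t+4\mathbf e$ does. The claim follows with $e^t=(1-w_i^t)e'$.

Now choose any $e^t\in E_i^t$ for $t\in G_i$. Then
\[
\zeta_i^k+\frac1{2N}\sum_{t\in G_i}e^t=\frac12\Big(\zeta_i^{k-1}+\frac MN\sum_{t\notin G_i}e^t\Big)+\frac1{2N}\Big(\sum_{t\notin G_i}b^t+\sum_{t\in G_i}(z_i^t+e^t)\Big).
\]
Since $QM/N\le\frac12$, the first bracket lies in $\epi\phi_i$ by the induction hypothesis. The right-hand side is therefore a convex combination of points of $\epi\phi_i$. This proves \eqref{inv}, and $k=L$ gives $V\le\gamma+9\delta$.

The bisection consequently preserves the two inequalities
\[
\gamma_-\le\hat\theta^*+3\delta,\qquad V\le\gamma_++9\delta .
\]
Both hold initially by Lemma \ref{basic}. At termination $\gamma_+-\gamma_-\le\delta$, so $V\le\hat\theta^*+13\delta$. By \eqref{recover}, $\cE(x,u)\le\epsilon$.

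Finally, there are at most $L^2$ phases of $N$ steps each. By \eqref{par},
\[
N=\Big\lceil2880\,H\big(Q\sqrt d/\delta\big)^{1/2}\Big\rceil=\cO\big(d^{7/4}\delta^{-1/2}\log^2(1/\delta)\big),
\]
which gives the stated iteration count. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{lower}}. We encode a pointer-chasing problem \cite{NW} and spread it over the blocks by polynomial evaluation, as in \cite{KS}.

\emph{The instances.} Let $J=K+1$ and $n=(r-1)/2$. Choose a prime $q$ with
\[
(1536J)^\kappa\le q\le4(1536J)^\kappa,
\]
and put $\eta=q^{-8/(n-1)}/8$. Then
\begin{equation}\label{qeta}
q\eta^2=q^{1/\kappa}/64\ge24J .
\end{equation}
Let $\Pi$ be the set of the $q^4$ polynomials of degree at most $3$ over $\mathbb F_q$.

Put $\rho=q^{-4/(n-1)}$. By volume comparison, a maximal subset of the unit ball of $\R^{n-1}$ with pairwise distances greater than $\rho$ has at least $q^4$ points. Lifting them to the sphere gives unit vectors $v_\pi\in\R^n$, $\pi\in\Pi$, with pairwise distances greater than $\rho$. Define cones in $\R\times\R^n\times\R^n=\R^r$ by
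\[
\cK=\{(w,y,z):\|y\|\le w,\ \|z\|\le w\},\qquad\cK_\pi=\cK\cap\{\langle v_\pi,y\rangle\ge(1-\eta)w\}.
\]
A point $(1,y,z)\in\cK_\pi$ has $\|y-v_\pi\|\le\sqrt{2\eta}=\rho/2$. Hence distinct cones $\cK_\pi$ meet only at $0$. In particular, $\langle v_\pi,v_{\pi'}\rangle<1-\eta$ for $\pi\ne\pi'$.

Let $\sigma_1,\dots,\sigma_J:\Pi\to\Pi$ be independent uniformly random maps. Fix $\pi_0\in\Pi$ and let $\pi_j=\sigma_j(\pi_{j-1})$. Define
\begin{gather*}
\xi_{j,\pi}(w,y,z)=\big(w-\langle v_{\sigma_j(\pi)},z\rangle\big)-\frac2\eta\big(w-\langle v_\pi,y\rangle\big),\\
\cX^j=\{x\in\cK:\xi_{j,\pi}(x)\le0\text{ for all }\pi\in\Pi\}.
\end{gather*}
The linear function $\xi_{j,\pi}$ has norm at most $3/\eta$. On $\cK$ its first bracket is at most $2w$, so
\begin{equation}\label{cap}
x\in\cK,\ \xi_{j,\pi}(x)\ge0\quad\Longrightarrow\quad x\in\cK_\pi .
\end{equation}
For each $1\le j\le J$ and $a,a'\in\mathbb F_q$, create a block $i=(j,a,a')$ with
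\[
\cX_i=\cX^j,\quad f_i=0,\quad B_i=I,\quad x_i^0=0,\quad R_i=2,\quad\Lambda_i=1 .
\]

Consider the graph with layers $0,\dots,J$, each a copy of $\Pi$, and with all edges between consecutive layers. A \emph{flow} is a family of real numbers $g_{j,\pi,\pi'}$ on its edges. We require conservation in the intermediate layers, and in layer $0$ we require outflow $1$ at $\pi_0$ and outflow $0$ elsewhere. The blocks are coupled through
\begin{equation}\label{sketch}
u_{j,a,a'}=\sum_{\pi:\,\pi(a)=a'}\ \sum_{\pi'}g_{j,\pi,\pi'}\,(1,v_\pi,v_{\pi'}).
\end{equation}

For part 1, let the $C_i$ be coordinate embeddings. Let $\cD=\cU$ be the polytope of all $u$ given by \eqref{sketch} for a nonnegative flow. Then $\Gamma=2Jq^2$. To each $u\in\cU$ assign one such flow by a fixed rule.

For part 2, make each $g_{j,\pi,\pi'}$ the $u$-variable of an additional scalar block with $\cX_i=[0,\infty)$, $f_i=0$, $x_i^0=0$, $R_i=1$ and $\Lambda_i=q$. Impose the flow equations and \eqref{sketch} as equality constraints. Then $\Gamma=2Jq^2+Jq^9\le2Jq^9$.

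In both cases the known data do not depend on $\sigma$. By \eqref{cap}, the unit flow along $\pi_0,\dots,\pi_J$ gives a feasible point. Our assumptions therefore hold with $\lambda^*=0$. Since $\kappa\le2$, it suffices to show that $\cE(x,u)\ge2J$ with probability at least $1/2$.

\emph{A subproblem reads at most one value of $\sigma$.} For a block $(j,a,a')$, subproblem \eqref{sub} projects $c_i$ onto $\cX^j$. Let $x$ be the projection of $c_i$ onto $\cK$. If $x=0$, or if $x$ lies in no $\cK_\pi$, then $x\in\cX^j$ by \eqref{cap}, and $x$ is the answer.

Otherwise $x$ lies in exactly one $\cK_\pi$. Let $x'$ be the projection of $c_i$ onto $\cK\cap\{\xi_{j,\pi}\le0\}$. Either $x'=x$ or $\xi_{j,\pi}(x')=0$, so in both cases $x'\in\cK_\pi$. By \eqref{cap}, $x'$ satisfies all the other constraints and is the answer.

The answer is thus determined by $c_i$ and a single value $\sigma_j(\pi)$, with $\pi$ determined by $c_i$. Scalar blocks reveal nothing. We may therefore regard each iteration as reading at most $q^2$ values of each $\sigma_j$.

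\emph{A small error identifies $\pi_J$.} Let $g$ be the flow belonging to the output, and let $g^-$ be the sum of the absolute values of its negative entries. Let $W(\pi)$ be its inflow at $\pi$ in layer $J$. Put
\[
\Xi=\sum_{j=1}^J\sum_{a\in\mathbb F_q}\xi_{j,\pi_{j-1}}\big(u_{j,a,\pi_{j-1}(a)}\big).
\]
Because $x_i\in\cX_i$ for all $i$, we have $\cE(x,u)\ge qg^-$ and $\cE(x,u)\ge\frac\eta3\Xi+qg^-$.

Substitute \eqref{sketch} to write $\Xi=\sum\Xi_{j,\pi,\pi'}\,g_{j,\pi,\pi'}$. If $\pi=\pi_{j-1}$, the coefficient $\Xi_{j,\pi,\pi'}$ is $0$ for $\pi'=\pi_j$ and lies in $[q\eta,2q]$ otherwise. If $\pi\ne\pi_{j-1}$, the two polynomials agree at no more than three points, so the coefficient lies in $[-12/\eta,0]$.

Define $\Psi_j(\pi_j)=0$, and $\Psi_j(\pi)=q\eta-12j/\eta$ for $\pi\ne\pi_j$. By \eqref{qeta}, the latter value is at least $q\eta/2$. In every case,
\[
0\le\Xi_{j,\pi,\pi'}+\Psi_{j-1}(\pi)-\Psi_j(\pi')\le2q .
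\]
Multiply the middle expression by $g_{j,\pi,\pi'}$, sum over all edges, and use conservation. This gives
\[
\Xi\ge\Big(q\eta-\frac{12J}\eta\Big)\big(1-W(\pi_J)\big)-2qg^- .
\]
If $W(\pi_J)\le\frac12$, it follows that $\cE(x,u)\ge q\eta^2/12\ge2J$. If $g^-\ge\frac12$, then $\cE(x,u)\ge q/2\ge2J$.

So $\cE(x,u)<2J$ forces $W(\pi_J)>\frac12$ and $g^-<\frac12$. Since $\sum_\pi W(\pi)=1$, the element $\pi_J$ is then one of at most two elements determined by the output.

\emph{The method cannot find $\pi_J$.} Let $\mathcal A_t$ be the event that the entry $\sigma_{t+1}(\pi_t)$ has not been read in the first $t$ iterations. The event $\mathcal A_0$ always holds.

Condition on the random seed, on $\sigma_1,\dots,\sigma_{t-1}$, and on all values read in the first $t-1$ iterations. This determines whether $\mathcal A_{t-1}$ holds, and it determines all positions read in the first $t$ iterations. On $\mathcal A_{t-1}$, the element $\pi_t=\sigma_t(\pi_{t-1})$ is still uniform in $\Pi$. Hence
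\[
\Pr(\mathcal A_{t-1}\setminus\mathcal A_t)\le tq^2/q^4,
\]
and so $\Pr(\mathcal A_K)\ge1-K^2/q^2$.

On $\mathcal A_K$, the same conditioning with $t=J$ fixes the output and leaves $\pi_J$ uniform. Therefore
\[
\Pr\big(\cE(x,u)<2J\big)\le\frac{K^2}{q^2}+\frac2{q^4}<\frac12 .
\]
By averaging, the same bound holds for some fixed $\sigma$. \hfill$\square$

\end{document}
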